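# Model-Based Tensor Clustering without a Warm Start: Minimax Rates and the Sparsity Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor normal mixture model with sparse discriminant tensors is a standard model for clustering high-dimensional arrays. Its minimax theory has required two clusters, a large separation and an accurate initial value. With $s$ important entries among $p$, that initial value was guaranteed only for $n\gg s^{12}\log p$. We give a polynomial-time procedure that needs no initial value, allows any fixed separation, and recovers an unknown number of clusters $K\le K_0$. It attains the minimax excess clustering error once $n\gtrsim s^{t}\log p$. The exponent $t$ is the first degree at which no $K_0$-point Gaussian cubature rule exists in $\mathbb R^q$, where $q$ is $p$ divided by the length of the longest mode. In particular, $t=2$ whenever $K_0\le q$. A statistical query lower bound has the same exponent for every $K_0$ and $q$. If the discriminant tensors have bounded $\ell_1$ norm, as earlier work assumes, then $n\gtrsim\log p$ suffices for every $s$.

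**Keywords:** Clustering; Cubature; Kronecker Product Covariance; Minimax; Statistical Queries; Tensor.

## 1 Introduction

Imaging and multi-tissue studies record a matrix or a higher-order array for each subject, and the number of entries $p$ often exceeds the sample size $n$. To cluster such data, Mai, Zhang, Pan and Deng (2022) studied the tensor normal mixture model (TNMM). Its clusters share a Kronecker product covariance, and its optimal rule involves only $s$ entries. They proved that their doubly-enhanced EM algorithm (DEEM) has excess clustering error of order $s\log p/n$, and that this rate is minimax optimal.

Their theorem assumes two clusters, a sufficiently large separation, $s^2\log p=o(n)$, a bounded $\ell_1$ norm for the discriminant tensor, and an initial value close to the truth. They construct the initial value, following Hardt and Price (2015), when $s^{12}\log p=o(n)$. They leave open both the theory for more than two clusters and the consistent selection of the number of clusters.

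Related guarantees have similar limits. The EM analysis of Cai, Ma and Zhang (2019) for vectors is local. So is that of Cai, Zhang and Sun (2021) for tensors with low-rank means and sparse precision matrices. Azizyan, Singh and Wasserman (2015) give an efficient global method for two clusters of vectors. Löffler, Wein and Bandeira (2022) treat isotropic noise. Pham, Rinaldo and Ho (2026) allow an unknown number of components, but assume a known covariance and study a global optimizer of the penalized likelihood. An unknown covariance is a real obstacle, because it can hide the clusters from second moments (Verzelen and Arias-Castro 2017; Davis, Díaz and Wang 2021).

We remove the five assumptions above, using a new algorithm. Suppose that there are at most $K_0$ clusters, and that the discriminant tensors have joint support of size at most $s$ and $\ell_1$ norms at most $L$. Both $s$ and $L$ may grow. The algorithm finds the number of clusters and attains the minimax excess error

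$$
\min\Big\{\frac{s\log p}{n},\ L\sqrt{\frac{\log p}{n}}\Big\}
\qquad\text{as soon as}\qquad n\gtrsim \min(s,L^2)^{t}\log p .
$$

The exponent $t$ depends only on $K_0$ and $q=p/\max_m p_m$, where $p_m$ is the length of mode $m$. Some of its values follow.

| Regime | $t$ |
|---|---|
| $K_0\le q$ | $2$ |
| $q<K_0<2q$ | $3$ |
| $2q\le K_0<(q+1)(q+2)/2$ | $4$ |
| $q=1$ (vectors) | $2K_0$ |

The exponent $2$ is already a barrier for statistical query algorithms with two clusters and a known identity covariance (Fan, Liu, Wang and Yang 2018). Thus, when $K_0\le q$, neither the extra clusters nor the unknown covariance raises the exponent. We prove a statistical query lower bound with exponent $t$ in all cases.

Several ingredients come from earlier work. Our semidefinite program resembles minimum trace factor analysis (Shapiro 1982). Univariate projections of mixtures were used by Kalai, Moitra and Valiant (2010), and our univariate moment arguments follow Lindsay (1989) and Wu and Yang (2020). Cancelling Gaussian noise by Stein's identity is the idea behind non-Gaussian component analysis (Blanchard et al. 2006). Sparse discriminant analysis by least squares follows Mai, Zou and Yuan (2012). The query lower bound uses the moment-matching method of Diakonikolas, Kane and Stewart (2017), with sparse hidden directions as there and in Diakonikolas et al. (2022). The main new ingredient is a computable matrix of bounded trace that dominates the between-cluster covariance on approximately sparse directions.

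Section 2 describes the model and Section 3 the algorithm. Section 4 states the theory, and Section 5 discusses its scope. Proofs are in the Appendix.

## 2 The Model

### 2.1 Notation and preliminaries

Observations lie in $\mathbb R^{p_1\times\cdots\times p_M}$, with $M\ge1$ fixed. Let $p=\prod_m p_m\ge2$, $d=\max_m p_m$ and $q=p/d$. We reshape a tensor into a $q\times d$ matrix whose columns are indexed by the longest mode. Listing its rows gives a vector in $\mathbb R^p$, so that $av^\top$ corresponds to $a\otimes v$. The norms $\|\cdot\|_{\max}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the entrywise maximum, Frobenius and operator norms. Throughout,

$$\eta=\sqrt{\log p/n}.$$

A *$K$-point rule of degree $j$* in $\mathbb R^q$ is a random vector that takes at most $K$ values and has the same moments as $N(0,I_q)$ up to total degree $j$. Let $t(K,q)$ be the smallest $j$ for which no such rule exists. The following facts are classical in cubature theory (see Stroud 1971).

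**Lemma 1.** *Let $K\ge2$. Then $t(K,q)=2$ if and only if $K\le q$, and $t(K,q)=3$ if and only if $q<K<2q$. If $K<\binom{q+j}{j}$, then $t(K,q)\le 2j$. Moreover, $2\le t(K,q)\le t(K,1)=2K$.*

### 2.2 The tensor normal mixture model

We observe $n$ independent copies of $X$, where $Y$ is latent and

$$\Pr(Y=k)=\pi_k,\qquad X\mid Y=k\ \sim\ N(\mu_k,\Sigma),\qquad k=1,\dots,K.$$

Here $\Sigma$ is the Kronecker product of $M$ unknown mode covariances. Hence $\Sigma=\Psi\otimes\Phi$, where $\Psi$ is $q\times q$, $\Phi$ is $d\times d$, and we scale so that $\operatorname{tr}\Phi=d$. Put

$$\bar\mu=\sum_k\pi_k\mu_k,\qquad \nu_k=\mu_k-\bar\mu,\qquad S=\sum_k\pi_k\nu_k\nu_k^\top,\qquad \Omega=\operatorname{cov}(X)=\Sigma+S.$$

For $j\ge3$, let $\mathcal K_j$ be the $j$th cumulant tensor of $X$. It is also the $j$th cumulant tensor of $\nu_Y$, because the noise is Gaussian.

The separations are $\Delta_{kl}=(\mu_k-\mu_l)^\top\Sigma^{-1}(\mu_k-\mu_l)$. We assume that, for known positive constants,

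$$2\le K\le K_0,\qquad \pi_k\ge c_\pi,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad \Delta_0\le\Delta_{kl}\le\Delta_1\quad(k\neq l).\tag{2.1}$$

The constant $\Delta_0$ may be arbitrarily small. Set

$$t=t(K_0,q),\qquad r=1+\sqrt{\kappa\Delta_1},\qquad \gamma=\Delta_0/(2K_0^4r).$$

Then $\|\nu_k\|_2\le r$, $\|\Sigma^{-1}(\mu_k-\mu_l)\|_2\le r$, $\kappa^{-1}I\preceq\Psi\preceq\kappa I$ and $\Phi\preceq\kappa^2I$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $M$ and the constants in (2.1).

### 2.3 Optimal clustering rule

For a rule $\phi:\mathbb R^p\to\{1,\dots,K_0\}$, let $R(\phi)=\min_\Pi\Pr\{\Pi(\phi(X))\ne Y\}$, where $\Pi$ runs over label permutations. If $\phi$ is estimated, the probability refers to a new pair $(X,Y)$, given the data. The smallest error $R(\mathrm{Opt})$ is attained by maximizing

$$\ell_k(x)=\log\pi_k+b_k^\top(x-\bar\mu)-\tfrac12\nu_k^\top b_k,\qquad b_k=\Sigma^{-1}\nu_k .\tag{2.2}$$

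The discriminant tensors are $B_k=\Sigma^{-1}(\mu_k-\mu_1)=b_k-b_1$. We write $\mathcal D$ for the union of their supports.

## 3 The algorithm

Split the sample into three folds of size $\lfloor n/3\rfloor$, one for each step below. The tuning constants $C_1,C_2,C_3,\varepsilon,d_0,\varrho$ are fixed in the Appendix.

### 3.1 The screening step

This step produces a short list of directions, one of which distinguishes all the cluster means.

Estimate each entry of $\Omega,\mathcal K_3,\dots,\mathcal K_t$ by a median of means, as described in Appendix A. The accuracy is $\eta_1=C_1\eta$. Let $\widehat\Psi_{ab}=d^{-1}\sum_{j}\widehat\Omega_{(a,j),(b,j)}$. Find symmetric matrices $T,E,\Phi'$ with

$$
\begin{gathered}
T\succeq0,\qquad \operatorname{tr}T\le r^2,\qquad 0\preceq\Phi'\preceq\kappa^2I_d,\qquad \|E\|_{\rm op}\le\kappa^2r^2/d,\\
\|\widehat\Omega-\widehat\Psi\otimes\Phi'-T-E\|_{\max}\le(1+\kappa^2)\eta_1 .
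\end{gathered}\tag{3.1}
$$

For $3\le j\le t$, soft-threshold the entries of $\widehat{\mathcal K}_j$ at level $\eta_1$, and unfold the result into a $p\times p^{j-1}$ matrix $F_j$. Define $G\succeq0$ and $\Lambda$ by

$$v^\top Gv=\sum_{j=3}^t\sum_{a=1}^q\|F_j^\top(e_a\otimes v)\|_2^2,\qquad \Lambda=T+I_q\otimes G.\tag{3.2}$$

If $t=2$, then $G=0$. If $d<d_0$, use $\Lambda=r^2I_p$ instead.

Let $L_n=(\varepsilon/\eta)^{1/t}$ and $\|u\|_*=\max\{\|u\|_2,\|u\|_1/L_n\}$. Let $P$ be the projection onto the eigenvectors of $\Lambda$ with eigenvalues above $\varrho$. For each $z$ in a $\sqrt\varrho$-net of the unit ball of the range of $P$, compute

$$u_z\in\arg\min_{\|u\|_*\le1}\|Pu-z\|_2.$$

The list $\mathcal U$ consists of the nonzero $u_z$, rescaled to unit Euclidean length.

### 3.2 The corrected E-step

Let $\mathcal G_k(\gamma)$ be the set of parameters $\vartheta=(w_1,\dots,w_k,a_1,\dots,a_k,\sigma^2)$ of univariate mixtures $\sum_l w_lN(a_l,\sigma^2)$ with

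$$w_l\ge c_\pi,\qquad |a_l|\le r,\qquad a_{l+1}-a_l\ge\gamma,\qquad \kappa^{-1}\le\sigma^2\le\kappa.$$

Let $m(\vartheta)$ be the vector of the first $2K_0$ moments.

For each $u\in\mathcal U$, let $\widehat m_u$ estimate the first $2K_0$ central moments of $u^\top X$ on the second fold. Let $\widehat K$ be the largest $k\le K_0$ such that

$$\|\widehat m_u-m(\vartheta)\|_2\le C_2\eta\tag{3.3}$$

for some $u\in\mathcal U$ and some $\vartheta$ in a fixed $\eta$-net of $\mathcal G_k(\gamma)$. Denote such a pair by $\widehat u$ and $(\widehat\pi_l,\widehat a_l,\widehat\sigma^2)$. Put $U=\widehat u^\top X-\bar a$, where $\bar a$ is the mean of $\widehat u^\top X$ on the second fold.

Posterior probabilities computed from $U$ would give biased estimates of the means, since $\widehat u$ need not be close to any discriminant direction. The next identity shows how to remove the bias.

**Lemma 2.** *Let $U=u^\top X-a$ for fixed $u$ and $a$. If $g$ and $g'$ are bounded, then*

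$$\operatorname{cov}\{X,g(U)\}=\sum_l\pi_l\nu_l\,\mathrm E\{g(U)\mid Y=l\}+\Sigma u\,\mathrm Eg'(U).$$

We therefore want $\mathrm E\{g_k(U)\mid Y=l\}=1(k=l)$ and $\mathrm Eg_k'(U)=0$. Then $g_k(U)$ has the same covariance with $X$ as the unobserved indicator $1(Y=k)$.

Let $H_k$ be the polynomial of degree less than $2\widehat K$ that has value $1(k=l)$ and derivative zero at $\sin(\widehat a_l/r)$, for each $l$. Define

$$h_k(x)=H_k\{\sin(x/r)\}=\sum_{|j|<2\widehat K}c_{kj}e^{ijx/r},\qquad g_k(x)=\sum_{|j|<2\widehat K}c_{kj}\,e^{j^2\widehat\sigma^2/(2r^2)}e^{ijx/r}.\tag{3.4}$$

The function $g_k$ is real, and its convolution with $N(0,\widehat\sigma^2)$ is $h_k$.

### 3.3 The regression M-step

**Lemma 3.** *Let $\beta_k=\pi_k\Omega^{-1}\nu_k$, $\beta=(\beta_1,\dots,\beta_K)$ and $A=\operatorname{diag}(\pi)^{-1}+(\nu_k^\top b_l)_{k,l}$. Then*

$$(b_1,\dots,b_K)=\beta A,\qquad A^{-1}=\operatorname{diag}(\pi)-\beta^\top\Omega\beta.$$

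On the third fold, let $\bar X$ and $\widetilde\Omega$ be the sample mean and covariance of $X$. Let $\widetilde c_k$ be the sample covariance of $X$ and $g_k(U)$. With $\lambda=C_3\eta$, solve the lasso problems

$$\widehat\beta_k\in\arg\min_x\ \tfrac12x^\top\widetilde\Omega x-\widetilde c_k^\top x+\lambda\|x\|_1.\tag{3.5}$$

Set $\widehat A=\{\operatorname{diag}(\widehat\pi)-\widehat\beta^\top\widetilde\Omega\widehat\beta\}^{-1}$, $(\widehat b_1,\dots,\widehat b_{\widehat K})=\widehat\beta\widehat A$ and $\widehat B_k=\widehat b_k-\widehat b_1$. The estimated rule $\widehat\phi$ maximizes

$$\widehat\ell_k(x)=\log\widehat\pi_k+\widehat b_k^\top(x-\bar X)-\tfrac12(\widehat A_{kk}-1/\widehat\pi_k).\tag{3.6}$$

### 3.4 Summary and implementation details

**Algorithm 1.**

1. On the first fold, compute $\Lambda$ and the list $\mathcal U$.
2. On the second fold, select $\widehat K$ and $\widehat u$ by (3.3), and form the functions (3.4).
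3. On the third fold, solve (3.5) and return the rule (3.6).

If a step has no solution, the output is arbitrary. The algorithm does not use $K$, $s$ or $L$.

The proofs show that $|\mathcal U|\le C$. There are $O(p^t)$ cumulants to estimate, and the nets in (3.3) have $O(n^{K_0})$ points. The other tasks are linear algebra and convex programs, for which inverse-polynomial accuracy is enough. The running time is therefore polynomial in $n$ and $p$, with degree depending only on $K_0$.

### 3.5 What the tensor form contributes

Consider the $q$-vector $Xv$ for $v\in\mathbb R^d$. Its within-cluster covariance is $(v^\top\Phi v)\Psi$. The unknown $\Phi$ can imitate between-cluster variation along $v$ only by doing so in all $q$ coordinates at once. The $K$ projected means must then have a nonsingular covariance, which is impossible if $K\le q$. To hide from the cumulants up to order $t$ as well, they must form a rule of degree $t$ after standardization. The definition of $t$ excludes this.

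## 4 Theoretical studies

### 4.1 Parameter space and technical definitions

For $s,L\ge1$, let $\Theta(s,L)$ be the set of TNMM parameters that satisfy (2.1), $|\mathcal D|\le s$ and $\max_k\|B_k\|_1\le L$. Define

$$s_*=\min(s,L^2),\qquad \psi=\min(s\eta^2,L\eta).$$

Taking $L=r\sqrt s$ makes the $\ell_1$ constraint vacuous. At the other extreme, the parameter space of Mai et al. (2022) lies in $\Theta(s,L)$ with $K_0=2$ and $L$ constant. The upper bound on the separation is automatic there, since $\Delta_{12}=B_2^\top\Sigma B_2\le\kappa L^2$.

### 4.2 Initialization condition

Steps 2 and 3 need only the following condition. It does not ask that any parameter be estimated accurately.

**(D)** The list $\mathcal U$ is independent of the second and third folds and has at most $C$ unit vectors. One of them satisfies $|u^\top(\mu_k-\mu_l)|\ge\gamma$ for all $k\ne l$.

**Lemma 4.** *Let $\theta\in\Theta(s,L)$ and $n\ge Cs_*^t\log p$. With probability at least $1-p^{-3}$, the screening step produces a list that satisfies (D).*

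### 4.3 Main theorems

We begin with the guarantee for any list that satisfies (D).

**Theorem 1.** *Let $\theta\in\Theta(s,L)$ and $\psi\le c$, and assume (D). With probability at least $1-p^{-3}$, we have $\widehat K=K$ and, after relabeling the true clusters,*

$$\max_k\|\widehat B_k-B_k\|_2\le C\sqrt\psi,\qquad R(\widehat\phi)-R(\mathrm{Opt})\le C\psi.$$

The main result has no initialization condition.

**Theorem 2.**

1. *Let $n\ge Cs_*^{t}\log p$, where $t=t(K_0,q)$. For every $\theta\in\Theta(s,L)$, with probability at least $1-p^{-2}$, Algorithm 1 returns $\widehat K=K$ and*
$$R(\widehat\phi)-R(\mathrm{Opt})\le C\min\Big\{\frac{s\log p}{n},\ L\sqrt{\frac{\log p}{n}}\Big\}.$$

2. *Fix $2\le K\le K_0$ with $c_\pi\le1/K$, $\Delta_1\ge K^2\Delta_0$ and $L\ge2K\sqrt{\Delta_0}$. Suppose that $p\ge C$, $2\le s\le\sqrt p$ and $\psi\le c$. For every estimated rule $\widetilde\phi$, some $\theta\in\Theta(s,L)$ with $K$ clusters satisfies*
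$$\Pr\{R(\widetilde\phi)-R(\mathrm{Opt})\ge c\psi\}\ge1/2.$$

On the parameter space of Mai et al. (2022), $s_*$ is bounded. Their rate is therefore attained as soon as $n\ge C\log p$, for any $s$ and any $\Delta_0>0$. Beyond their range $s=o(\sqrt{n/\log p})$, the minimax rate changes to $\sqrt{\log p/n}$.

Without the $\ell_1$ bound, $n\ge Cs^2\log p$ suffices whenever $K_0\le q$. All their examples have $K\le q$: the simulations have $q\ge40$ and $K\le6$, and the data example has $q=4$ and $K=3$. For two clusters, a matrix with only two rows already has $t=2$, whereas a vector has $t=4$.

### 4.4 Sharpness of the exponent

In the statistical query model, an algorithm chooses functions $f:\mathbb R^p\to[0,1]$ adaptively. The oracle $\mathrm{VSTAT}(n)$ returns $a=\mathrm Ef(X)$ with error at most $\max\{1/n,\sqrt{a(1-a)/n}\}$, which mimics a sample of size $n$ (Feldman et al. 2017).

**Theorem 3.** *There are $c,C>0$, depending only on $K_0$, with the following property. Suppose that $c_\pi,\Delta_0\le c$, $\Delta_1\ge C$, $\kappa\ge2$, $d\ge C$ and $s_*\le d^{1/3}$. Let $m>t$ be an integer, and let $1\le n\le c(s_*/m)^t$. Consider any randomized algorithm that makes at most $d^{(m-t)/3}/8$ queries to $\mathrm{VSTAT}(n)$ and outputs a rule $\widetilde\phi$. For some $\theta\in\Theta(s,L)$ and some valid oracle,*

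$$\Pr\{R(\widetilde\phi)-R(\mathrm{Opt})\ge c\}\ge1/2.$$

Since $p\le d^M$, a polynomial number of queries corresponds to a constant $m$. Such algorithms need $n\gtrsim s_*^t$ even to be consistent. Theorem 2 reaches the minimax rate at this sample size times $\log p$.

## 5 Discussion

We have extended the minimax theory of the TNMM to an unknown, bounded number of clusters, at any fixed separation and with no warm start. The sample size is governed by the number of clusters and the shape of the tensor, through a cubature problem.

The results have three limitations. First, they concern Algorithm 1 and do not establish global convergence of DEEM. Second, some constants come from compactness arguments and nets and may be very large, so we make no claim about practical performance. Third, Theorem 3 concerns statistical query algorithms in the range $s_*\le d^{1/3}$, and is not a lower bound for all polynomial-time algorithms. A growing $K_0$, and separations that tend to zero or infinity, remain to be studied.

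## Appendix

### A. Preliminary results

**Proof of Lemma 1.** A point mass at zero has degree one. A rule of degree two has a nonsingular covariance, so it has at least $q+1$ points. A suitably scaled regular simplex attains this number.

The uniform law on the $2q$ points $\pm\sqrt q\,e_a$ has degree three. Conversely, let $Z$ have degree three, and choose $w$ with $w^\top z\neq0$ at every nonzero value $z$ of $Z$. The $q$ variables $(w^\top Z)Z_a$ are linearly independent, and they are orthogonal to the orthonormal variables $Z_1,\dots,Z_q$. Hence $Z$ takes at least $2q$ values.

If $K<\binom{q+j}j$, a nonzero polynomial of degree at most $j$ vanishes on any given $K$ points. Its square has positive Gaussian mean, so no rule has degree $2j$. Taking $j=K$ gives $t(K,q)\le2K$. For $q=1$, Gauss–Hermite quadrature has degree $2K-1$. ∎

**Proof of Lemma 2.** Write $X-\bar\mu=\nu_Y+\xi$, with $\xi\sim N(0,\Sigma)$ independent of $Y$. Gaussian integration by parts gives $\mathrm E\{\xi g(U)\mid Y\}=\Sigma u\,\mathrm E\{g'(U)\mid Y\}$. ∎

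**Proof of Lemma 3.** Let $D=(\nu_1,\dots,\nu_K)$, $W=\operatorname{diag}(\pi)$ and $\Gamma=D^\top\Sigma^{-1}D$. Then $\Omega\Sigma^{-1}D=D(I+W\Gamma)=DWA$, which is the first identity. It gives $\beta^\top\Omega\beta=WD^\top\beta=W\Gamma A^{-1}=W-A^{-1}$. ∎

**Cumulant estimates.** A joint cumulant of order $j\ge2$ has an unbiased, shift-invariant polynomial estimator based on $j$ observations, its $k$-statistic (McCullagh 1987, Chapter 4). For unit projections of $X$ and $j\le2K_0$, its variance is at most $C$.

Compute this statistic on disjoint blocks of $j$ observations, average within $\lceil C\log p\rceil$ groups of blocks, and take the median. Let $n\ge C\log p$. By the Chebyshev and Hoeffding inequalities, the error is $O(\eta)$ except with probability $p^{-a}$, for any prescribed constant $a$. We can thus fix $C_1$ so that, with probability at least $1-p^{-3}$,

$$\|\widehat\Omega-\Omega\|_{\max}\le\eta_1,\qquad \|\widehat{\mathcal K}_j-\mathcal K_j\|_{\max}\le\eta_1\quad(3\le j\le t).\tag{A.1}$$

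Central moments are polynomials in the cumulants of order at least two. Substituting such estimates defines $\widehat m_u$, whose error is also $O(\eta)$.

### B. Proof of Lemma 4

Let $q_0=\min(q,K_0)$. By Lemma 1, $t(K_0,q_0)=t$, and $t\ge3$ implies $q<K_0$.

**Lemma B.1.** *For each $\alpha>0$ there is $A_\alpha<\infty$ such that*

$$\lambda_{\min}\{\operatorname{cov}(Z)\}\le\alpha+A_\alpha\sum_{j=3}^t\|\operatorname{cum}_j(Z)\|_F^2$$

*for every centered $Z\in\mathbb R^{q_0}$ that takes at most $K_0$ values, all of norm at most $r$.*

*Proof.* Parametrize these laws by $K_0$ nonnegative weights and $K_0$ points. The parameters with $\lambda_{\min}\ge\alpha$ form a compact set. If it is empty, there is nothing to prove. The sum cannot vanish on this set, since $\operatorname{cov}(Z)^{-1/2}Z$ would then be a $K_0$-point rule of degree $t$. In particular, the set is empty when $t=2$. Otherwise the sum has a positive minimum on it, and $\lambda_{\min}\le r^2$ gives the claim. ∎

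**Lemma B.2 (domination).** *For each $\zeta>0$ there are constants $\varepsilon$, $d_0$ and $C_\zeta$ with the following property. If (A.1) holds and $L_n\ge1$, then (3.1) is feasible, and every solution gives*

$$\operatorname{tr}\Lambda\le C_\zeta,\qquad u^\top Su\le C_\zeta\,u^\top\Lambda u+\zeta\quad\text{whenever }\|u\|_*\le1.$$

*Proof.* In this proof, $C$ does not depend on $\alpha$, $\varepsilon$ or $d_0$.

*Step 1: feasibility and trace.* Let $\Xi_{ab}=d^{-1}\sum_jS_{(a,j),(b,j)}$. Then $\Xi\succeq0$, $\operatorname{tr}\Xi\le r^2/d$ and $\|\widehat\Psi-\Psi-\Xi\|_{\max}\le\eta_1$. It follows that $(T,\Phi',E)=(S,\Phi,-\Xi\otimes\Phi)$ satisfies (3.1).

If $d<d_0$, then $S\preceq r^2I=\Lambda$ and $\operatorname{tr}\Lambda\le r^2d_0^M$, so the lemma holds. Assume now that $d\ge d_0$.

Soft-thresholding gives $|F_j|\le|\mathcal K_j|$ entrywise and $\|F_j-\mathcal K_j\|_{\max}\le2\eta_1$. The order-$i$ moment tensor of $\nu_Y$ has Frobenius norm at most $r^i$, so the moment–cumulant formula gives $\|\mathcal K_j\|_F\le C$. Hence $\operatorname{tr}G=\sum_j\|F_j\|_F^2\le C$. Either $G=0$ or $q<K_0$, so $\operatorname{tr}\Lambda\le C$.

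*Step 2: the form of a solution.* Take any solution of (3.1), and put $H=\Phi-\Phi'$. Let $E_0$ be the matrix inside the maximum norm in (3.1). Then

$$T-S-\Psi\otimes H=\big\{\widehat\Omega-\Omega-(\widehat\Psi-\Psi-\Xi)\otimes\Phi'-E_0\big\}-\big\{\Xi\otimes\Phi'+E\big\}.$$

The first bracket has entries of size at most $C\eta$. The second has operator norm at most $C/d$. Since $\eta L_n^2\le\varepsilon$,

$$|u^\top(T-S-\Psi\otimes H)u|\le C(\varepsilon+1/d_0)\|u\|_*^2\qquad\text{for all }u.\tag{B.1}$$

*Step 3: a lower bound on $H$.* Fix $v\in\mathbb R^d$ with $\|v\|_*\le1$, and let $Z_a=(e_a\otimes v)^\top\nu_Y$ for $a\le q_0$. The vector $Z$ satisfies the conditions of Lemma B.1. For $3\le j\le t$,

$$|\operatorname{cum}(Z_{a_1},\dots,Z_{a_j})|=|\mathcal K_j(e_{a_1}\otimes v,\dots,e_{a_j}\otimes v)|\le\|F_j^\top(e_{a_1}\otimes v)\|_2+2\eta_1L_n^j.$$

As $\eta L_n^j\le\varepsilon$, we obtain $\sum_j\|\operatorname{cum}_j(Z)\|_F^2\le C(v^\top Gv+\varepsilon^2)$. By Lemma B.1, some unit vector $a\in\mathbb R^q$, supported on the first $q_0$ coordinates, satisfies

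$$(a\otimes v)^\top S(a\otimes v)\le\alpha+CA_\alpha(v^\top Gv+\varepsilon^2).$$

We have $\|a\otimes v\|_*\le\sqrt{K_0}$ and $T\succeq0$. Applying (B.1) to $a\otimes v$ gives

$$0\le(a^\top\Psi a)\,v^\top Hv+CA_\alpha v^\top Gv+C\tau,\qquad \tau=\alpha+A_\alpha\varepsilon^2+\varepsilon+1/d_0.$$

Now use $a^\top\Psi a\ge1/\kappa$, and rescale $v$. This yields

$$-v^\top Hv\le CA_\alpha v^\top Gv+C\tau\|v\|_*^2\qquad\text{for all }v\in\mathbb R^d.\tag{B.2}$$

*Step 4: general directions.* Let $\|u\|_*\le1$, and let $V$ be its $q\times d$ matrix form. Put $v=V^\top\xi$ with $\xi\sim N(0,\Psi)$. Then

$$\mathrm E\,v^\top Hv=u^\top(\Psi\otimes H)u,\qquad \mathrm E\,v^\top Gv\le\kappa\,u^\top(I_q\otimes G)u,\qquad \mathrm E\|v\|_2^2\le\kappa.$$

By Minkowski's inequality, $\mathrm E\|v\|_1^2\le\kappa(\sum_j\|V_{\cdot j}\|_2)^2\le\kappa L_n^2$. Thus $\mathrm E\|v\|_*^2\le2\kappa$. Taking expectations in (B.2) and using (B.1) once more,

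$$u^\top Su\le u^\top Tu+CA_\alpha\,u^\top(I_q\otimes G)u+C\tau.$$

Choose $\alpha$ first, and then $\varepsilon$ and $d_0$, so that $C\tau\le\zeta$. ∎

**Proof of Lemma 4.** Work on the event (A.1). Take $\zeta=c_\pi\gamma^2/32$ in Lemma B.2, and choose $\varrho$ with $C_\zeta(C_\zeta+1)\varrho\le\zeta$. For large $C$, the sample size condition gives $L_n\ge r\sqrt{s_*}$. This is at least $1$ and at least $\max_k\|B_k\|_1$. The rank of $P$ is at most $C_\zeta/\varrho$, so the net, and hence $\mathcal U$, has bounded size.

We next find a separating vector in the unit ball of $\|\cdot\|_*$. Let $u=\sum_{k<l}x_{kl}(B_k-B_l)$, with $x_{kl}$ independent and uniform on $[-1,1]$. The coefficient of $x_{kl}$ in $u^\top(\mu_k-\mu_l)$ is $\Delta_{kl}\ge\Delta_0$. Therefore

$$\Pr\{|u^\top(\mu_k-\mu_l)|<\Delta_0/K_0^2\}\le1/K_0^2.$$

By a union bound, some realization avoids all these events. For it, $u^*=u/(K_0^2r)$ satisfies $\|u^*\|_*\le1$ and $|u^{*\top}(\mu_k-\mu_l)|\ge2\gamma$ for all $k\ne l$.

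Take a net point $z$ within $\sqrt\varrho$ of $Pu^*$, and put $w=(u_z-u^*)/2$. Then $\|w\|_*\le1$ and $\|Pw\|_2\le\sqrt\varrho$, so $w^\top\Lambda w\le(C_\zeta+1)\varrho$. Lemma B.2 gives $w^\top Sw\le c_\pi\gamma^2/16$, and hence $|w^\top\nu_k|\le\gamma/4$ for each $k$. Thus $|u_z^\top(\mu_k-\mu_l)|\ge\gamma$ for all $k\neq l$. Since $\|u_z\|_2\le1$, normalizing preserves this bound. ∎

### C. Proof of Theorem 1

**Lemma C.1.** *Let $K\le k\le K_0$, $\vartheta\in\mathcal G_k(\gamma)$ and $\vartheta'\in\mathcal G_K(0)$. If $k>K$, then $\|m(\vartheta)-m(\vartheta')\|_2\ge c$. If $k=K$, then $\|\vartheta-\vartheta'\|_2\le C\|m(\vartheta)-m(\vartheta')\|_2$.*

*Proof.* Suppose that $Q*N(0,\sigma^2)$ and $Q'*N(0,\sigma'^2)$ share $2K_0$ moments, where $Q$ and $Q'$ have at most $K_0$ atoms. Name them so that $\sigma\le\sigma'$. Gaussian convolution is a bijection on polynomials of degree at most $2K_0$, so $Q$ and $Q'*N(0,\sigma'^2-\sigma^2)$ also share these moments. Integrate $f_0(x)=\prod_l(x-a_l)^2$, where the $a_l$ are the atoms of $Q$. This forces $\sigma'=\sigma$ and $\operatorname{supp}Q'\subset\operatorname{supp}Q$. Lagrange interpolation then gives $Q=Q'$. Compactness proves the first claim.

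Next, the derivative of $m$ is injective at each $\vartheta\in\mathcal G_K(\gamma)$. Indeed, a null direction $(\dot w,\dot a,\dot{\sigma^2})$ with $\sum_l\dot w_l=0$ satisfies

$$\sum_l\big\{\dot w_lf(a_l)+w_l\dot a_lf'(a_l)+\tfrac12\dot{\sigma^2}\,w_lf''(a_l)\big\}=0$$

for every polynomial $f$ of degree at most $2K_0$. Taking $f=f_0$ gives $\dot{\sigma^2}=0$, because $f_0''(a_l)>0$. Hermite interpolation then gives $\dot w=\dot a=0$.

If the second claim failed, the ratio $\|m(\vartheta)-m(\vartheta')\|_2/\|\vartheta-\vartheta'\|_2$ would tend to zero along a convergent sequence of pairs. The two limits agree by the first paragraph. A limit of the normalized differences would be a nonzero null direction, which is impossible. ∎

We now prove the theorem. Note that $\eta^2\le\psi\le c$. The proof uses a bounded number of events, and the constants can be chosen so that their total failure probability is at most $p^{-3}$.

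*Step 1: the univariate fit.* For each $u\in\mathcal U$, the law of $u^\top(X-\bar\mu)$ has a parameter $\vartheta_u\in\mathcal G_K(0)$. Simultaneously over $\mathcal U$, we have $\|\widehat m_u-m(\vartheta_u)\|_2\le C\eta$, and the second-fold mean of $u^\top X$ is within $C\eta$ of $u^\top\bar\mu$.

The direction in (D) has $\vartheta_u\in\mathcal G_K(\gamma)$. It passes (3.3) for large $C_2$, so $\widehat K\ge K$. Lemma C.1 then gives $\widehat K=K$ and an $O(\eta)$ parameter error for the selected direction.

Condition on the first two folds, and relabel the true clusters. We have $\widehat\pi_l=\pi_l+O(\eta)$. Given $Y=l$, the variable $U$ is normal with mean $\widehat a_l+O(\eta)$ and variance $\widehat\sigma^2+O(\eta)$.

*Step 2: the corrected labels.* The nodes $\sin(\widehat a_l/r)$ are separated by at least $\gamma\cos(1)/r$. Hence the coefficients in (3.4) are bounded, and $|g_k|\le C$. The means of $g_k$ and $g_k'$ under $N(a,\sigma^2)$ are $C$-Lipschitz in $(a,\sigma^2)$. At $(\widehat a_l,\widehat\sigma^2)$ they equal $h_k(\widehat a_l)=1(k=l)$ and $h_k'(\widehat a_l)=0$. Lemma 2 gives

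$$\|\operatorname{cov}\{X,g_k(U)\}-\Omega\beta_k\|_2\le C\eta.\tag{C.1}$$

*Step 3: the lasso.* We have $I\preceq A\preceq CI$ and $b_k=B_k-\sum_l\pi_lB_l$. By Lemma 3, $\beta_k$ is supported on $\mathcal D$, with $\|\beta_k\|_2\le C$ and $\|\beta_k\|_1\le CL$.

The vector $\widetilde c_k-\widetilde\Omega\beta_k$ is the sample covariance of $X$ and $g_k(U)-\beta_k^\top X$. After centering, this variable and all unit projections of $X$ have sub-Gaussian norm at most $C$. Bernstein's inequality and (C.1) give, for large $C_3$,

$$
\begin{gathered}
\|\widetilde c_k-\widetilde\Omega\beta_k\|_\infty\le\lambda/2,\qquad |\beta_k^\top(\widetilde\Omega-\Omega)\beta_l|\le C\eta,\\
\|\bar X-\bar\mu\|_\infty+|\beta_k^\top(\bar X-\bar\mu)|\le C\eta.
\end{gathered}\tag{C.2}
$$

We use Theorem 1 of Raskutti, Wainwright and Yu (2010). It states that a matrix $\mathbf Z$ with $N$ independent $N(0,\Sigma)$ rows satisfies

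$$\frac{\|\mathbf Zw\|_2}{\sqrt N}\ge\frac14\|\Sigma^{1/2}w\|_2-9\max_j\Sigma_{jj}^{1/2}\sqrt{\frac{\log p}N}\,\|w\|_1\quad\text{for all }w,$$

with probability at least $1-c'e^{-c''N}$, for universal constants $c',c''>0$. The total scatter matrix dominates the within-cluster scatter matrix. Given the labels, the latter is Wishart with scale $\Sigma$ and at least $\lfloor n/3\rfloor-K$ degrees of freedom. Therefore

$$c\|w\|_2^2\le w^\top\widetilde\Omega w+C\eta^2\|w\|_1^2\quad\text{for all }w.\tag{C.3}$$

Let $w=\widehat\beta_k-\beta_k$. Comparing the objective (3.5) at $\widehat\beta_k$ and $\beta_k$ gives

$$w^\top\widetilde\Omega w\le\lambda\|w\|_1+2\lambda(\|\beta_k\|_1-\|\beta_k+w\|_1).$$

The last difference is at most $2\min(\|\beta_k\|_1,\|w_{\mathcal D}\|_1)-\|w\|_1$. Hence

$$w^\top\widetilde\Omega w+\lambda\|w\|_1\le4\lambda\min(CL,\sqrt s\|w\|_2).$$

If $\psi=L\eta$, then $\|w\|_1\le CL$, and (C.3) gives $\|w\|_2^2\le C(\psi+\psi^2)$. If $\psi=s\eta^2$, then $\eta^2\|w\|_1^2\le16\psi\|w\|_2^2$. For small $\psi$ this term is absorbed on the left of (C.3), and $\|w\|_2\le C\sqrt s\,\eta$. In both cases,

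$$\|w\|_2^2+w^\top\widetilde\Omega w+\eta\|w\|_1\le C\psi.\tag{C.4}$$

*Step 4: the scores.* By (C.2), (C.4) and the Cauchy–Schwarz inequality, $\widehat\beta^\top\widetilde\Omega\widehat\beta=\beta^\top\Omega\beta+O(\sqrt\psi)$. Lemma 3 and $I\preceq A\preceq CI$ give $\widehat A=A+O(\sqrt\psi)$. Thus $\|\widehat b_k-b_k\|_2\le C\sqrt\psi$, which proves the bound for $\widehat B_k$.

Also, $|\widehat\beta_k^\top(\bar X-\bar\mu)|\le C\eta+C\eta\|w\|_1\le C\sqrt\psi$. Comparing (3.6) with (2.2),

$$\mathrm E\big[\{\widehat\ell_k(X)-\ell_k(X)\}^2\mid Y=j\big]\le C\psi\tag{C.5}$$

for a new observation and all $j,k$.

*Step 5: the clustering error.* Put $W_{kl}=\ell_k(X)-\ell_l(X)$ and $e_{kl}=\widehat\ell_k(X)-\widehat\ell_l(X)-W_{kl}$. Suppose that the optimal rule chooses $k$ and $\widehat\phi$ chooses $l$. Then $0\le W_{kl}\le|e_{kl}|$, and the two posterior probabilities differ by at most $1-e^{-W_{kl}}\le W_{kl}$. Thus

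$$R(\widehat\phi)-R(\mathrm{Opt})\le\sum_{k\ne l}\mathrm E\big\{|W_{kl}|\,1(|W_{kl}|\le|e_{kl}|)\big\}.$$

Fix a pair, drop its subscripts, and condition on $Y=j$. Then $(W,e)$ is jointly normal, with $\operatorname{var}W=\Delta_{kl}\ge\Delta_0$ and $\mathrm EW^2\le C$. Write $e=aW+e'$ with $e'$ independent of $W$. By (C.5), $|a|\le C\sqrt\psi\le1/2$ and $\mathrm Ee'^2\le C\psi$. The event $|W|\le|e|$ implies $|W|\le2|e'|$. The density of $W$ is bounded, so the expectation is at most $C\,\mathrm Ee'^2\le C\psi$. ∎

### D. Proof of Theorem 2

**Part 1.** Since $t\ge2$, the sample size condition makes $s_*\eta^2$ small. So $\psi\le c$, and the claim follows from Lemma 4 and Theorem 1.

**Part 2.** Let $h=\sqrt{\Delta_0}$ and $s'=\min(s-1,\lfloor L/\eta\rfloor)$, so that $\psi/2\le s'\eta^2\le\psi$. Take

$$\Sigma=I,\qquad \pi_k=1/K,\qquad \mu_1=he_1+\omega,\qquad \mu_k=khe_1\quad(k\ge2).$$

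Here $\omega\perp e_1$ has $s'$ entries equal to $c_0\eta$ and all others zero. For small $c_0$, these parameters lie in $\Theta(s,L)$. Write $\mathcal E_\omega(\phi)$ for the excess error. We claim that every rule satisfies

$$\mathcal E_\omega(\phi)+\mathcal E_{\omega'}(\phi)\ge c\rho^2,\qquad\rho=\|\omega-\omega'\|_2.\tag{D.1}$$

Let $f_k$ be the component densities, with $f_k=0$ for $k>K$. Choosing label $j$ at $x$ contributes $\{\max_kf_k(x)-f_j(x)\}/K$ to the excess error. Let $x'$ be the projection of $x$ onto the span of $\omega$ and $\omega'$. Where $|x_1|\le(K+1)h$ and $\|x'\|_2\le3$, each of $f_1,\dots,f_K$ is at least a constant times the $N(0,I)$ density. There, a nonoptimal label costs at least $c\min(1,\text{margin})$ times that density. The margin is the gap between the two largest values of $\log f_k(x)$.

Let $\phi_1$ and $\phi_2=\Pi\circ\phi_1$ be the best relabelings of $\phi$ under $\omega$ and $\omega'$.

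Suppose first that $\Pi(k)\ne k$ for some $k\le K$. On the set $\{|x_1-kh|\le h/4,\ \|x'\|_2\le3\}$, both optimal rules choose $k$ with margin at least $c$. The rules $\phi_1$ and $\phi_2$ cannot both equal $k$. So the left side of (D.1) is at least $c$.

Otherwise $\Pi$ fixes $1,\dots,K$. Under $\omega$, the log ratio $\log(f_1/f_2)$ is

$$W_\omega=-h(x_1-3h/2)+\omega^\top x-\|\omega\|_2^2/2.$$

Consider the set where $\|x'\|_2\le3$, $(\omega-\omega')^\top x\in[\rho,2\rho]$ and $W_\omega\in[\rho/3,2\rho/3]$. Its $N(0,I)$ probability is at least $c\rho$. On it, $W_{\omega'}\le-\rho/3$ and $x_1$ is close to $3h/2$. So the optimal labels are $1$ under $\omega$ and $2$ under $\omega'$, with margins at least $\rho/3$. At each point one of $\phi_1,\phi_2$ is nonoptimal, and (D.1) follows.

By the sparse Varshamov–Gilbert bound (Massart 2007, Lemma 4.10), there are at least $\exp[cs'\log\{(p-1)/s'\}]$ supports of size $s'$ with pairwise Hamming distance at least $s'/2$. As $s'\le\sqrt p$, this number is at least $\exp(cs'\log p)$. The corresponding vectors have $\rho^2\ge c_0^2\psi/4$.

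By convexity, the Kullback–Leibler divergence between any two of the sample laws is at most $n\rho^2/2\le c_0^2s'\log p$. For small $c_0$ and large $p$, Fano's inequality shows that every estimator of $\omega$ fails with probability at least $1/2$ for some $\omega$ in the family. Apply this to the minimizer of $\omega\mapsto\mathcal E_\omega(\widetilde\phi)$. When it fails, (D.1) gives $\mathcal E_\omega(\widetilde\phi)\ge c\psi$. ∎

### E. Proof of Theorem 3

All constants here depend only on $K_0$.

*Step 1: the models.* Let $s'=\lfloor c_1s_*\rfloor$, with $c_1$ small. Let $v\in\mathbb R^d$ have entries $1/\sqrt{s'}$ on a uniformly random set of size $s'$, and zeros elsewhere. Let $\mathbf G$ be a $q\times d$ standard normal matrix, with law $P_0$.

If $t=2$, let $Z$ be uniform on $\{\pm e_1\}$, put $X=Zv^\top+\mathbf G$, and let $W$ be the first entry of $Xv$.

If $t\ge3$, then $q<K_0$. Fix a $K_0$-point rule $Z$ of degree $t-1$ in $\mathbb R^q$, and put

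$$X=Zv^\top/\sqrt2+\mathbf G\,(I_d-vv^\top/2)^{1/2},\qquad W=Xv.$$

In both cases $Z$ is independent of $\mathbf G$, and the law $P_v$ of $X$ is a TNMM whose clusters are the values $z_k$ of $Z$. The covariance has eigenvalues in $[1/2,1]$. The weights and separations are constants. Each $B_k$ is a constant multiple of $(z_k-z_1)\otimes v$, so $|\mathcal D|\le K_0s'$ and $\|B_k\|_1\le C\sqrt{s'}$. Thus the parameters lie in $\Theta(s,L)$.

The moments of $W$ agree with the standard normal moments up to degree $t-1$. The ratio $J_v=dP_v/dP_0$ depends only on $W$, as does the ratio $J_{v,k}$ for the law $P_{v,k}$ of cluster $k$. Their variances under $P_0$ are bounded by a constant $\chi\ge1$.

Expand these ratios in orthonormal Hermite polynomials of $W$. For $J_v$, the terms of degrees $1,\dots,t-1$ vanish. Under $P_0$, the vectors $Xv$ and $Xv'$ have cross-covariance $\rho I_q$, where $\rho=v^\top v'\in[0,1]$. Matching Hermite terms of degree $j$ have correlation $\rho^j$, and distinct terms are uncorrelated. Therefore

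$$\mathrm E_0(J_v-1)(J_{v'}-1)\le\chi\rho^t,\qquad \mathrm E_0(J_{v,k}-1)(J_{v',k}-1)\le\chi\rho.\tag{E.1}$$

For fixed $v$ and random $v'$, we have $\mathrm E\rho=s'/d$ and $\Pr(\rho\ge m/s')\le(s'^2/d)^m\le d^{-m/3}$. For small $c$, the assumption on $n$ gives $s'\ge1$ and $4n\chi(m/s')^t\le1$. In particular, $4n\chi\le d^{t/3}$.

*Step 2: one query.* Suppose that $b=\mathrm E_0f$ is not a valid answer under $P_v$. Put $a=\mathrm E_vf$ and $x=|a-b|$. Then $x>1/n$ and $a(1-a)<nx^2$, so

$$\operatorname{var}_0f\le b(1-b)\le a(1-a)+x<2nx^2.$$

Let $\mathcal A$ be the set of such $v$ with $a>b$, and suppose it is nonempty. Let $\bar J$ be the average of $J_v$ over $\mathcal A$. By the Cauchy–Schwarz inequality and (E.1),

$$\frac1{2n}<\mathrm E_0(\bar J-1)^2\le\chi\Big\{\Big(\frac m{s'}\Big)^t+\frac{d^{-m/3}}{\Pr(\mathcal A)}\Big\}.$$

Hence $\Pr(\mathcal A)\le4n\chi d^{-m/3}\le d^{-(m-t)/3}$. The same holds for $a<b$.

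Let the oracle answer $\mathrm E_0f$ whenever this is valid, and $\mathrm E_vf$ otherwise. Fix the internal randomness of the algorithm, and let $\phi_0$ be its output when every answer is $\mathrm E_0f$. A union bound over the queries of that run shows that the actual output is $\phi_0$ for at least three quarters of all $v$.

*Step 3: a fixed rule is uninformative.* The components have distinct means and a common covariance, so their likelihood ratios are unbounded. The optimal rule is therefore strictly better than every constant rule. Its accuracy is $\max_k\pi_k+2\epsilon_0$, for a constant $\epsilon_0>0$ that does not depend on $v$.

For labels $j$ and $k$, let $\mathcal A_{jk}$ be the set of $v$ with $P_{v,k}(\phi_0=j)>P_0(\phi_0=j)+\epsilon_0$. Averaging $J_{v,k}$ over this set and using (E.1) gives $\Pr(\mathcal A_{jk})\le\chi s'/(d\epsilon_0^2)$. For large $d$, the union of these sets has probability at most $1/4$. Outside it, the accuracy of $\phi_0$ under any relabeling $\Pi$ is at most

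$$\sum_k\pi_k\big[P_0\{\Pi(\phi_0)=k\}+\epsilon_0\big]\le\max_k\pi_k+\epsilon_0.$$

So the excess error is at least $\epsilon_0$ for at least half of all $v$. Averaging over the internal randomness gives one $v$ for which this happens with probability at least $1/2$. ∎

## References

Azizyan, M., Singh, A. and Wasserman, L. (2015). Efficient sparse clustering of high-dimensional non-spherical Gaussian mixtures. *AISTATS*.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and Müller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. *J. Mach. Learn. Res.* 7.

Cai, B., Zhang, J. and Sun, W. W. (2021). Jointly modeling and clustering tensors in high dimensions. arXiv:2104.07773.

Cai, T. T., Ma, J. and Zhang, L. (2019). CHIME: Clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. *Ann. Statist.* 47.

Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

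Diakonikolas, I., Kane, D. M., Karmalkar, S., Pensia, A. and Pittas, T. (2022). Robust sparse mean estimation via sum of squares. arXiv:2206.03441.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Fan, J., Liu, H., Wang, Z. and Yang, Z. (2018). Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.

Hardt, M. and Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. *STOC*.

Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *STOC*.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Ann. Statist.* 17.

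Löffler, M., Wein, A. S. and Bandeira, A. S. (2022). Computationally efficient sparse clustering. *Inf. Inference* 11.

Mai, Q., Zhang, X., Pan, Y. and Deng, K. (2022). A doubly enhanced EM algorithm for model-based tensor clustering. *J. Amer. Statist. Assoc.* 117. arXiv:2012.10032.

Mai, Q., Zou, H. and Yuan, M. (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika* 99.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

McCullagh, P. (1987). *Tensor Methods in Statistics*. Chapman and Hall.

Pham, T., Rinaldo, A. and Ho, N. (2026). Latent recovery in high-dimensional Gaussian mixtures: Sparsity and separation. arXiv:2612.08610.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

Shapiro, A. (1982). Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. *Psychometrika* 47.

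Stroud, A. H. (1971). *Approximate Calculation of Multiple Integrals*. Prentice-Hall.

Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. *Ann. Statist.* 45.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
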